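# Sharp Limits and Rates for Shared-Endpoint Correlations in Random Flows on Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Importance Statement

A flow on a network has a part that runs downhill and a part that circulates. When the flow on each edge is a random function of the traits at its two ends, the expected balance between these parts is set by the correlation between edges that meet at a vertex. Similar vertices and smooth functions favor hierarchy. A modeler who uses this principle as a null hypothesis needs to know how much hierarchy to expect, which features of the model determine it, and whether the prediction depends on Gaussian traits or on a special family of kernels. This paper answers these questions for flows built from stationary utilities. It also identifies when the behavior of the correlation reveals the regularity of the function that generated the flow.

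## 2 Abstract

We study the shared-endpoint correlation $\rho(r)$ of a flow formed by antisymmetrizing a stationary Gaussian process, with $T$-dimensional traits of spread $r$. Richland and Strang gave orders of convergence as $r\to0$ for isotropic Gaussian traits and mixtures of squared exponential kernels. We strengthen their theorem and correct it.

Let the traits have any density with a finite fourth moment. For every continuous stationary kernel that gives a nonzero flow, we determine $1/2-\rho(r)$ at all $r>0$, up to constants that depend only on the trait distribution. For isotropic kernels, we give necessary and sufficient conditions for convergence to $1/2$ and for each attainable power rate. We also find exact constants when the spectrum has a power-law tail.

For isotropic kernels, standard Gaussian traits and $T\ge2$, we prove that $\rho(r)$ converges if and only if the variogram is regularly varying. The limit is an explicit, strictly increasing function of the index. This equivalence fails when $T=1$, and it fails for some anisotropic Gaussian traits in every higher dimension. The order of differentiability alone does not guarantee a limit.

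## 3 Background

### 3.1 Edge Flows

An edge flow assigns a number to each oriented edge of a graph and changes sign when the edge is reversed. The Helmholtz-Hodge decomposition writes it as an orthogonal sum $F_t+F_c$ of a transitive part, which is a difference of vertex ratings, and a cyclic part [7].

### 3.2 Null Models and Shared-Endpoint Correlations

Fix a distribution $\pi$ on $\mathbb R^T$, and let $X,Y,W$ be independent draws from it. Give the vertices independent traits distributed as $rX$, and evaluate a random skew-symmetric function $\mathcal F$ on each edge. Averaging over both the traits and $\mathcal F$, set

$$\sigma^2(r)=\mathbb E[\mathcal F(rX,rY)^2],\qquad \rho(r)=\frac{\mathbb E[\mathcal F(rX,rY)\mathcal F(rX,rW)]}{\sigma^2(r)}.$$

By the trait-performance theorem [10], $\mathbb E\|F_c\|^2$ equals $\sigma^2(1-2\rho)$ times the dimension of the cycle space. Thus $1/2-\rho$ measures cyclicity.

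Cebra and Strang [4] bounded $1/2-\rho$ for a fixed smooth function as the traits concentrate, and found faster convergence when $T=1$. They studied convergence to transitivity in probability in [5]. Richland and Strang [8] treated fractional regularity by drawing the function from a Gaussian process. Following them, we call $r\to0$ the smoothness limit.

### 3.3 Gaussian Processes

We use the model of [8],

$$\mathcal F(x,y)=\mathcal U(x,y)-\mathcal U(y,x),$$

where the utility $\mathcal U$ is a measurable, centered, stationary Gaussian process on $\mathbb R^{2T}$. Only its covariance will matter. Its kernel $\kappa$ is continuous with $\kappa(0)=1$. By Bochner's theorem, $\kappa(z)=\mathbb E e^{i\omega\cdot z}$ for a random frequency $\omega=(\xi,\eta)\in\mathbb R^T\times\mathbb R^T$. Put $\Lambda=|\omega|$.

The utility is $s$ times mean-square differentiable when $\mathbb E\Lambda^{2s}<\infty$. We say that it has *order* $\nu$ if this holds for $0\le s<\nu$ and fails for $s\ge\nu$. The Matérn kernel with shape parameter $\nu$ has order $\nu$.

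If $\kappa$ is isotropic, then $\omega=\Lambda\Theta$, with $\Theta$ independent of $\Lambda$ and uniform on the unit sphere. The *variogram* $\gamma(|z|)=1-\kappa(z)$ is then

$$\gamma(t)=\mathbb E\psi(t\Lambda),\qquad \psi(t)=1-\mathbb E\cos(t\Theta_1).$$

Since $2T\ge2$, the function $\psi$ is positive on $(0,\infty)$ and tends to $1$ at infinity. At zero, $\psi(t)\sim t^2/(4T)$. Hence, for a constant $C_T$,

$$C_T^{-1}\min(1,t^2)\le\frac{\gamma(rt)}{\gamma(r)}\le C_T\max(1,t^2).\tag{1}$$

The variogram is *regularly varying with index* $2\nu$ if $\gamma(rt)/\gamma(r)\to t^{2\nu}$ as $r\to0$, for every $t>0$. By (1), such a $\nu$ lies in $[0,1]$.

Theorem 3 of [8] concerns isotropic Gaussian traits and scale mixtures of squared exponential (SE) kernels of order $\nu$. It states that $\rho(r)$ has a limit, equal to $1/2$ if $\nu>1$. The stated errors are $\mathcal O(r^{2(1-\nu)})$ for $\nu<1$, $\mathcal O(1/|\log r|)$ for $\nu=1$, $\mathcal O(r^{2(\nu-1)})$ for $1<\nu<2$, and $\mathcal O(r^2)$ for $\nu\ge2$. The limit for $\nu<1$ is not identified, although [8] gives the lower bound $1-2^{-\nu}$ in the Matérn case.

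SE mixtures are the isotropic kernels that are valid in every dimension [9], so they exclude, for example, compactly supported kernels. In addition, the proof in [8] infers pointwise power-law bounds on the mixing density from the finiteness of its moments. That inference is invalid, and the statement needs correction for $\nu\le2$.

### 3.4 Outline and Aims

Section 4.1 removes the restrictions to Gaussian traits, isotropy and mixtures. Section 4.2 characterizes rates of convergence to $1/2$. Section 4.3 identifies the limit and characterizes its existence. Section 4.4 gives counterexamples. Complete proofs are in the Appendices.

Several methods have precedents. Small-scale expansions of Gram determinants appear in work on flat limits of kernel matrices [1]; our estimate has to be uniform over all shapes and sizes of a triangle. The passage between tails and truncated moments is classical [2]. Deducing regular variation from a convergent ratio of transforms is a Mercerian problem, in the tradition of Drasin, Shea and Jordan (see [2, Chapter 5] and [3]). We use a cancellation theorem and a log-periodic construction from [6]. The main new step in the converse is to prove the non-vanishing condition that these methods require when $T\ge2$, and to disprove it when $T=1$.

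## 4 Results

Each statement lists the assumptions that it uses.

| Number | Assumption |
|---|---|
| 1 | $\mathcal U$ is as in Section 3.3, and the flow is nonzero: $\Pr(\xi\ne\eta)>0$ |
| 2 | The traits are independent of $\mathcal U$, and $\pi$ has a density and a finite fourth moment |
| 3 | $\kappa$ is isotropic on $\mathbb R^{2T}$ |
| 4 | $\pi=\mathcal N(0,I)$ and $T\ge2$ |

We write $f\asymp g$ if $f$ lies between two positive multiples of $g$, with constants that depend only on $\pi$. We also use

$$\langle t\rangle=\min(1,t),\qquad \hat f(s)=\int_0^\infty f(r)\,r^{-2s-1}dr,\qquad m=\begin{cases}2&\text{if }T\ge2,\\3&\text{if }T=1.\end{cases}$$

### 4.1 Correlation for General Kernels and Traits

Let $e_\xi(x)=e^{i\xi\cdot x}$, and let $\operatorname{Gr}$ denote the Gram determinant in $L^2(\pi)$. Set

$$G_2(\omega)=\operatorname{Gr}(e_\xi,e_\eta),\qquad G_3(\omega)=\operatorname{Gr}(1,e_\xi,e_\eta).$$

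Consider the triangle with vertices $0,\xi,\eta$. Let $a\le b$ be its two shortest sides and $\theta$ the angle between them. Define

$$\Delta(\omega)=\langle a\rangle^2\langle b\rangle^2\big(\langle b\rangle^2+\sin^2\theta\big),$$

with $\Delta=0$ if $a=0$.

**Theorem 1. [Cyclicity at Every Scale under (1–2)]** For all $r>0$,

$$1-2\rho(r)=\frac{\mathbb E\,G_3(r\omega)}{\mathbb E\,G_2(r\omega)}\asymp\frac{\mathbb E\,\Delta(r\omega)}{\mathbb E\langle r|\xi-\eta|\rangle^2}.\tag{2}$$

**Proof Outline:** At a single frequency, the flow on an edge is a $2\times2$ determinant and the circulation around a triangle is a $3\times3$ determinant. This gives the identity. The bounds follow by examining each way in which the frequency triangle can degenerate. See Appendix 6.1. $\blacksquare$

Cyclicity therefore depends on the shape of the frequency triangle as well as its size. An additive utility $u(x)+v(y)$ has $\Delta=0$, however rough it is. A utility $u(x-y)$ has $\Delta=\langle|\xi|\rangle^6$ in every dimension.

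For isotropic kernels, average over directions:

$$A(\lambda)=\mathbb E\,G_2(\lambda\Theta),\qquad B(\lambda)=\mathbb E\,G_3(\lambda\Theta).$$

Let $\Sigma$ be the covariance of $\pi$, and put

$$a_0=\frac{\operatorname{tr}\Sigma}{T},\qquad b_0=\begin{cases}\dfrac{(\operatorname{tr}\Sigma)^2-\operatorname{tr}(\Sigma^2)}{4T(T+1)}&\text{if }T\ge2,\\[2mm]\operatorname{Gr}(1,x,x^2)/32&\text{if }T=1.\end{cases}$$

**Corollary 1.1. [Isotropic Kernels under (1–3)]** On $(0,\infty)$ the functions $A$ and $B$ are continuous and satisfy $0<B<A$. Both tend to $1$ at infinity. At zero, $A(\lambda)\sim a_0\lambda^2$ and $B(\lambda)\sim b_0\lambda^{2m}$. Consequently, for all $r>0$,

$$1-2\rho(r)=\frac{\mathbb E B(r\Lambda)}{\mathbb E A(r\Lambda)}\asymp\frac{\mathbb E\langle r\Lambda\rangle^{2m}}{\mathbb E\langle r\Lambda\rangle^{2}}.\tag{3}$$

### 4.2 Regularity and Rates of Convergence

**Theorem 2. [Sharp Rates under (1–3)]** Write $\varepsilon(r)=1/2-\rho(r)$, and let $r\to0$.

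**(a)** For $1\le s<m$, the utility is $s$ times mean-square differentiable if and only if
$$\int_0^1\varepsilon(r)\,r^{1-2s}dr<\infty.$$

**(b)** For $1<\nu<m$, we have $\varepsilon(r)=\mathcal O(r^{2\nu-2})$ if and only if $\Pr(\Lambda>x)=\mathcal O(x^{-2\nu})$ as $x\to\infty$.

**(c)** If $\mathbb E\Lambda^{2m}<\infty$, then
$$\varepsilon(r)\sim\frac{b_0\,\mathbb E\Lambda^{2m}}{2a_0\,\mathbb E\Lambda^2}\,r^{2m-2}.$$
Otherwise $\varepsilon(r)/r^{2m-2}\to\infty$.

**(d)** If $\Pr(\Lambda>x)\sim Cx^{-2\nu}$ as $x\to\infty$, with $C>0$, then

$$\varepsilon(r)\sim\begin{cases}\dfrac{\hat B(1)}{2a_0\log(1/r)}&\text{if }\nu=1,\\[3mm]\dfrac{\nu C\hat B(\nu)}{a_0\,\mathbb E\Lambda^2}\,r^{2\nu-2}&\text{if }1<\nu<m,\\[3mm]\dfrac{mCb_0}{a_0\,\mathbb E\Lambda^2}\,r^{2m-2}\log(1/r)&\text{if }\nu=m.\end{cases}$$

**Proof Outline:** The right side of (3) is comparable to the logarithmic derivative of a truncated second moment of $\Lambda$. This proves (a) for $s=1$. The other claims compare the numerator and denominator of (3) with the tail of $\Lambda$. See Appendix 6.2. $\blacksquare$

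For example, the Matérn kernel with unit length scale has $\Lambda^2$ distributed as a $\chi^2_{2T}$ variable times an independent inverse gamma variable with parameters $(\nu,\nu)$. It satisfies the tail assumption in (d) with

$$C=\frac{(2\nu)^\nu\,\Gamma(T+\nu)}{\Gamma(\nu+1)\Gamma(T)},$$

and $\mathbb E\Lambda^2=2T\nu/(\nu-1)$ for $\nu>1$. Under Assumption 4, the case $\nu=2$ gives

$$\tfrac12-\rho(r)\sim(T-1)\,r^2\log(1/r).$$

By (c), no isotropic kernel of order $2$ achieves the rate $\mathcal O(r^2)$ when $T\ge2$. When $T=1$, the second critical regularity is $3$.

### 4.3 The Smoothness Limit

#### 4.3.1 General Traits

Put $L_1=|X-Y|$ and $L_2=(|X-Y|^2+|X-W|^2)^{1/2}$. For a function $g$ on $(0,\infty)$, define

$$N_g(r)=\mathbb E[g(rL_2)-g(rL_1)],\qquad D_g(r)=\mathbb E\,g(\sqrt2\,rL_1).$$

Expanding the covariance of $\mathcal F$, as in [8, Result 4], gives

$$\sigma^2=2D_\gamma,\qquad \rho=N_\gamma/D_\gamma.\tag{4}$$

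For the power $g(t)=t^{2s}$ we have $D_g(r)=d(s)r^{2s}$ and $N_g=\rho_*(s)D_g$, where

$$d(s)=2^s\,\mathbb EL_1^{2s},\qquad \rho_*(s)=\frac{\mathbb EL_2^{2s}-\mathbb EL_1^{2s}}{d(s)}.$$

**Theorem 3. [The Value of the Limit under (1–3)]** Let $r\to0$.

**(a)** If $\gamma$ is regularly varying with index $2\nu$, then $\rho(r)\to\rho_*(\nu)$. Here $\rho_*(0)=0$, $\rho_*(1)=1/2$, and $1-2^{-\nu}<\rho_*(\nu)<1/2$ for $0<\nu<1$.

**(b)** We have $\rho(r)\to1/2$ if and only if $\gamma$ is regularly varying with index $2$. We have $\rho(r)\to0$ if and only if $\gamma$ is regularly varying with index $0$.

**(c)** If $\mathcal U$ has order $\nu\in(0,1)$, then $\liminf\rho(r)\le\rho_*(\nu)\le\limsup\rho(r)$.

**(d)** Suppose that $\gamma(t)=c_0t^{2\nu}+c_1t^{2\nu'}+o(t^{2\nu'})$ as $t\to0$, with $c_0>0$ and $0<\nu<\nu'\le1$. Then

$$\rho(r)-\rho_*(\nu)=\Big(\frac{c_1d(\nu')}{c_0d(\nu)}\big[\rho_*(\nu')-\rho_*(\nu)\big]+o(1)\Big)r^{2(\nu'-\nu)}.$$

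**Proof Outline:** Parts (a) and (d) follow from (4) by dominated convergence. For (b), rescale the spectral measure and compactify the frequency axis. For (c), express $\rho_*(s)$ as an average of $\rho(r)$ over scales. See Appendix 6.3. $\blacksquare$

The Matérn kernel with $\nu<1$ satisfies (d) with $\nu'=1$, which explains the rate $r^{2(1-\nu)}$ in [8]. The average of two Matérn kernels with shapes $\nu<\nu'<1$ also has order $\nu$, but its correlation converges more slowly.

#### 4.3.2 Gaussian Traits

For $\pi=\mathcal N(0,I)$, write $\rho_T$ for $\rho_*$. Let $S_1,S_2$ be independent $\chi^2_T$ variables. Then $L_1^2$ has the law of $2S_2$, and $L_2^2$ has the law of $S_1+3S_2$. The ratio $\beta=S_2/(S_1+S_2)$ is $\operatorname{Beta}(T/2,T/2)$ and is independent of $S_1+S_2$. Therefore

$$\rho_T(s)=4^{-s}K(s)-2^{-s},\qquad K(s)=\frac{\mathbb E(1+2\beta)^s}{\mathbb E\beta^s}=\frac{\Gamma(\frac T2)\Gamma(T+s)}{\Gamma(T)\Gamma(\frac T2+s)}\,{}_2F_1\big(-s,\tfrac T2;T;-2\big).\tag{5}$$

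When $T=2$, this gives $K(s)=(3^{s+1}-1)/2$. For instance, the exponential kernel then has the limit $(3\sqrt3-1-2\sqrt2)/4\approx0.342$.

**Theorem 4. [Existence of the Limit under (1–4)]** Let $r\to0$.

**(a)** The function $\rho_T$ is a strictly increasing bijection from $[0,1]$ to $[0,1/2]$.

**(b)** The correlation $\rho(r)$ converges if and only if $\gamma$ is regularly varying. The limit is $\rho_T(\nu)$ exactly when the index is $2\nu$.

**(c)** For $0<\nu<\nu'\le1$, the following are equivalent:

- (i) $\rho(r)=\rho_T(\nu)+\mathcal O(r^{2(s-\nu)})$ for every $s<\nu'$;
- (ii) there is $C>0$ such that $\sigma^2(r)=Cr^{2\nu}+\mathcal O(r^{2s})$ for every $s<\nu'$.

**Proof Outline:** If $\rho(r)$ converges, every rescaled limit of $\gamma$ solves a multiplicative convolution equation. Oscillating solutions correspond to nonreal roots of $\rho_T(s)=\rho_T(\nu)$ with $\operatorname{Re}s=\nu$. We exclude these roots by proving $|K(s)|\ge K(\operatorname{Re}s)$ with a Riccati comparison. The same inequality permits the contour shift that proves (c). See Appendix 6.4. $\blacksquare$

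### 4.4 Counterexamples

**Theorem 5. [Sharpness of the Assumptions]** The kernels below are all isotropic SE mixtures.

**(a)** Let $T\ge1$ and $\pi=\mathcal N(0,I)$. For each $\nu\in(0,1]$, there is a kernel of order $\nu$ for which every point of $[0,1/2]$ is a limit point of $\rho(r)$ as $r\to0$. For each $\nu\in(1,2)$, there is a kernel of order $\nu$ for which $1/2-\rho(r)$ is not $\mathcal O(r^{2\nu-2})$.

**(b)** Let $T=1$ and $\pi=\mathcal N(0,1)$. There is a kernel for which $\rho(r)$ converges although $\gamma$ is not regularly varying. The same holds for every $T\ge2$ with a suitable nondegenerate anisotropic Gaussian $\pi$.

**Proof Outline:** For (a), mix SE kernels with widely separated length scales. For (b), stationary phase and Kronecker's theorem produce a nonreal root of $\rho_*(s)=\rho_*(\operatorname{Re}s)$. The corresponding log-periodic oscillation in $\gamma$ cancels in $\rho$. See Appendix 6.5. $\blacksquare$

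## 5 Discussion

The table compares Theorem 3 of [8] with the results above, under Assumptions 1–3.

| Order | Rate stated in [8] | Result here |
|---|---|---|
| $0<\nu<1$ | $r^{2(1-\nu)}$ | A limit need not exist. If it exists, it equals $\rho_*(\nu)$. Under Assumption 4, it exists iff $\gamma$ is regularly varying. |
| $\nu=1$ | $1/\log(1/r)$ | A limit need not exist. It is $1/2$ iff $\gamma$ is regularly varying with index $2$. The rate is exact for power-law tails. |
| $1<\nu<2$ | $r^{2\nu-2}$ | The rate holds iff $\Pr(\Lambda>x)=\mathcal O(x^{-2\nu})$. |
| $\nu=2$ | $r^2$ | The rate never holds when $T\ge2$. |
| $\nu>2$ | $r^2$ | The rate is exact when $T\ge2$. When $T=1$ it improves, reaching $r^4$ for $\nu>3$. |

These results support the conclusion of [8] that smoother utilities give more organized flows. For rough utilities, the relevant notion of smoothness is the scaling of the variogram, which carries more information than the number of derivatives.

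Three questions remain. First, Theorem 4(c) identifies the exponent of convergence but leaves the endpoint $s=\nu'$ open. Second, Theorem 5(b) shows that Theorem 4(b) depends on the trait distribution, and we have not classified the distributions for which it holds. Third, as in [8], our correlation averages over the utility. Its behavior for a single rough sample is a separate problem.

## 6 Appendices

### 6.1 Proof of Theorem 1 and Corollary 1.1

**The identity.** Put $f_\omega(x,y)=e_\xi(x)e_\eta(y)-e_\eta(x)e_\xi(y)$. Bochner's representation gives

$$\mathbb E[\mathcal F(x,y)\mathcal F(x',y')]=\mathbb E\big[f_\omega(x,y)\overline{f_\omega(x',y')}\big].$$

Andréief's identity states that $\mathbb E|\det(v_i(X_j))_{i,j\le n}|^2=n!\operatorname{Gr}(v_1,\dots,v_n)$ for $v_i\in L^2(\pi)$ and independent $X_j\sim\pi$. With $n=2$, it gives $\sigma^2(r)=2\,\mathbb EG_2(r\omega)$.

By skew symmetry, the sum of $\mathcal F$ around a triangle with traits $rX,rY,rW$ has second moment $3\sigma^2(1-2\rho)$. The sum $f_\omega(x,y)+f_\omega(y,w)+f_\omega(w,x)$ is the determinant of $1,e_\xi,e_\eta$ evaluated at $x,y,w$. So this second moment also equals $6\,\mathbb EG_3(r\omega)$, which proves the identity in (2).

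**The denominator.** Let $\varphi$ be the characteristic function of $\pi$. Then $G_2=1-|\varphi(\xi-\eta)|^2$. Since $\pi$ has a density, $\Sigma$ is positive definite, $|\varphi|<1$ away from zero, and $\varphi$ vanishes at infinity. Hence $G_2\asymp\langle|\xi-\eta|\rangle^2$.

**The numerator.** If $a=0$, then $G_3=\Delta=0$. It suffices to show that every sequence of triangles with $a>0$ has a subsequence on which $G_3/\Delta$ stays away from $0$ and $\infty$. We repeatedly use the fact that linearly independent real-analytic functions remain independent in $L^2(\pi)$, because $\pi$ has a density.

Multiplying all three functions by one exponential preserves their Gram determinant. We may therefore translate and relabel the triangle so that $|\xi|=a\le|\eta|=b\le|\xi-\eta|$. In particular, $\theta\ge\pi/3$. Write $p=\xi/a$ and $p'=\eta/b$. Passing to a subsequence, assume that $a$ and $b$ converge in $[0,\infty]$, and that all bounded scalars and vectors below converge.

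*Case 1: $\lim b>0$.* Here $\Delta/\langle a\rangle^2$ stays away from $0$ and $\infty$, and

$$G_3/\langle a\rangle^2=\operatorname{Gr}\big(1,\ (e_\xi-1)/\langle a\rangle,\ e_\eta\big).$$

If $a\to\infty$, all three sides diverge and $G_3\to1$. Otherwise the middle function converges in $L^2(\pi)$ to a nonconstant function $v$. This limit is linear if $a\to0$, and is a multiple of $e_{\lim\xi}-1$ if not.

If $b\to\infty$, then $e_\eta\to0$ weakly by the Riemann–Lebesgue lemma, and the determinant tends to $\operatorname{Gr}(1,v)>0$. If $b$ stays bounded, then $\lim\eta$ differs from both $0$ and $\lim\xi$. The determinant then tends to $\operatorname{Gr}(1,v,e_{\lim\eta})>0$.

*Case 2: $b\to0$.* Put $\delta=(b^2+\sin^2\theta)^{1/2}$. Write $p'=p\cos\theta+n\sin\theta$, where $n$ is a unit vector orthogonal to $p$, or $n=0$ if $\sin\theta=0$. Then $G_3/\Delta=\operatorname{Gr}(1,u,w)$, where

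$$u=\frac{e_\xi-1}{a},\qquad w=\frac1\delta\Big(\frac{e_\eta-1}{b}-u\cos\theta\Big).$$

By the fourth moment assumption, $u=ip\cdot x-\frac a2(p\cdot x)^2+o(a)$ in $L^2(\pi)$, uniformly in $p$. The same expansion applies to $(e_\eta-1)/b$. Thus

$$w=i\,\frac{\sin\theta}{\delta}\,n\cdot x-\frac{b}{2\delta}(p'\cdot x)^2+\frac{a\cos\theta}{2\delta}(p\cdot x)^2+o(1).$$

If $b/\delta\to0$, then $w$ tends to a nonzero linear function in a direction orthogonal to $\lim p$. Otherwise $\sin\theta\to0$, so $\theta\to\pi$ and $p'+p\to0$. The limit of $w$ then has a nonzero quadratic part, with coefficient $-\lim(a+b)/(2\delta)$. In both situations the limits of $1,u,w$ are independent. This proves Theorem 1. $\blacksquare$

**The corollary.** Continuity and positivity of $A$ and $B$ are immediate. Their limits at infinity follow from the Riemann–Lebesgue lemma and bounded convergence.

When $\xi\ne\eta$, the ratio $G_3/G_2$ is the squared distance from $1$ to the span of $e_\xi,e_\eta$. It is therefore at most $1-|\varphi(\xi)|^2$. This is less than $1$ for $\xi$ near zero, so $B<A$.

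The bounds just proved show that $\lambda^{-2}G_2(\lambda\Theta)$ and $\lambda^{-2m}G_3(\lambda\Theta)$ are bounded; note that $\sin\theta=0$ when $T=1$. Write $\Theta=(\xi,\eta)$. By Taylor expansion in $L^2(\pi)$, as $\lambda\to0$ the first tends to $(\xi-\eta)^\intercal\Sigma(\xi-\eta)$. The second tends to

$$\begin{cases}(\xi^\intercal\Sigma\xi)(\eta^\intercal\Sigma\eta)-(\xi^\intercal\Sigma\eta)^2&\text{if }T\ge2,\\ \tfrac14\xi^2\eta^2(\xi-\eta)^2\operatorname{Gr}(1,x,x^2)&\text{if }T=1.\end{cases}$$

On the sphere, $\mathbb E[\xi_i\xi_j\eta_k\eta_l]=\delta_{ij}\delta_{kl}/(4T(T+1))$. On the circle, $\mathbb E[\xi^2\eta^2(\xi-\eta)^2]=1/8$. Averaging gives $a_0$ and $b_0$, both positive. Hence $A\asymp\langle\lambda\rangle^2$ and $B\asymp\langle\lambda\rangle^{2m}$, and (3) follows. $\blacksquare$

### 6.2 Proof of Theorem 2

**(a)** Define

$$M(r)=\mathbb E\Big[\Lambda^2\big(1+(r\Lambda)^{2m-2}\big)^{-1/(m-1)}\Big].$$

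Then $r^2M(r)\asymp\mathbb E\langle r\Lambda\rangle^2$. Differentiation gives

$$-r^3M'(r)=2\,\mathbb E\Big[(r\Lambda)^{2m}\big(1+(r\Lambda)^{2m-2}\big)^{-m/(m-1)}\Big]\asymp\mathbb E\langle r\Lambda\rangle^{2m}.$$

By (3), $\varepsilon(r)\asymp-rM'(r)/M(r)$. Since $M(0+)=\mathbb E\Lambda^2$, integrating against $dr/r$ proves the claim for $s=1$.

For $s>1$, either condition now implies $\mathbb E\Lambda^2<\infty$. In that case $\varepsilon(r)$ is comparable to $r^{-2}\,\mathbb E\langle r\Lambda\rangle^{2m}$ on $(0,1]$, with constants that may depend on the kernel. By Tonelli's theorem,

$$\int_0^\infty\mathbb E\langle r\Lambda\rangle^{2m}\,r^{-2s-1}dr=\frac{m}{2s(m-s)}\,\mathbb E\Lambda^{2s}.$$

The integral over $r\ge1$ is always finite, so (a) follows.

**(b)** Either condition implies $\mathbb E\Lambda^2<\infty$; for the condition on $\varepsilon$, use (a). The claim then follows from the same comparison and

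$$\Pr(\Lambda>1/r)\le\mathbb E\langle r\Lambda\rangle^{2m}=2m\,r^{2m}\int_0^{1/r}x^{2m-1}\Pr(\Lambda>x)\,dx.$$

**(c)** If $\mathbb E\Lambda^{2m}<\infty$, apply dominated convergence to the identity in (3). Otherwise put $V=\min(\Lambda,1/r)^2$. By (3) and Jensen's inequality,

$$\varepsilon(r)/r^{2m-2}\asymp\mathbb EV^m/\mathbb EV\ge(\mathbb EV^m)^{1-1/m}\to\infty.$$

**(d)** Let $f$ be $A$ or $B$, with $f(\lambda)\sim f_0\lambda^{2j}$ at zero. We claim that

$$\mathbb Ef(r\Lambda)\sim\begin{cases}f_0\,r^{2j}\,\mathbb E\Lambda^{2j}&\text{if }j<\nu,\\2jCf_0\,r^{2j}\log(1/r)&\text{if }j=\nu,\\2\nu C\hat f(\nu)\,r^{2\nu}&\text{if }j>\nu.\end{cases}$$

The first case is dominated convergence. In the other two, split the expectation at $r\Lambda=\delta$. On $(\delta,\infty)$, the measure $r^{-2\nu}\Pr(r\Lambda\in\cdot)$ converges weakly to $2\nu C\lambda^{-2\nu-1}d\lambda$. For the remaining part, integration by parts shows that $\mathbb E[\Lambda^{2j};\Lambda\le x]$ is asymptotic to $2jC\log x$ if $j=\nu$, and is $\mathcal O(x^{2j-2\nu})$ if $j>\nu$. Let $r\to0$ and then $\delta\to0$ to obtain the claim. Substitution in (3) completes the proof. $\blacksquare$

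### 6.3 Proof of Theorem 3

**(a) and (b).** Divide the numerator and denominator in (4) by $\gamma(r)$. By (1), dominated convergence gives $\rho(r)\to\rho_*(\nu)$. The values at $0$ and $1$ follow from the definition and from $\mathbb EL_2^2=2\,\mathbb EL_1^2$.

For the converse statements in (b), define probability measures $\mu_r$ on the compact interval $[0,\infty]$ by

$$\int f\,d\mu_r=\frac{\mathbb E[f(r\Lambda)\psi(r\Lambda)]}{\gamma(r)}.$$

Then

$$\frac{\gamma(rt)}{\gamma(r)}=\int\frac{\psi(t\lambda)}{\psi(\lambda)}\,\mu_r(d\lambda),\qquad 1-2\rho(r)=\frac{\int(B/\psi)\,d\mu_r}{\int(A/\psi)\,d\mu_r}.\tag{6}$$

All three integrands extend continuously to $[0,\infty]$. The first equals $t^2$ at $0$ and $1$ at $\infty$. By Corollary 1.1, $A/\psi$ is strictly positive, $B/\psi$ vanishes only at $0$, and $(A-B)/\psi$ vanishes only at $\infty$. Thus $\rho(r)\to1/2$ forces $\mu_r$ to converge to the point mass at $0$, and $\rho(r)\to0$ forces it to converge to the point mass at $\infty$. The first formula in (6) now gives (b).

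Let $0<\nu<1$. Strict concavity gives $\mathbb EL_2^{2\nu}>2^\nu\,\mathbb EL_1^{2\nu}$, so $\rho_*(\nu)>1-2^{-\nu}$. The Matérn variogram has index $2\nu$, so (b) gives $\rho_*(\nu)<1/2$.

**(c)** For $0<s<\nu$, we have $\hat\gamma(s)=\hat\psi(s)\,\mathbb E\Lambda^{2s}<\infty$. Fubini's theorem gives

$$\hat D_\gamma=d\,\hat\gamma,\qquad \hat N_\gamma=\rho_*\hat D_\gamma.\tag{7}$$

So $\rho_*(s)$ is the mean of $\rho(r)$ under the probability density proportional to $D_\gamma(r)r^{-2s-1}$. As $s\uparrow\nu$, the normalizing constant diverges, while the integral over $r\ge\delta$ stays bounded for each $\delta>0$. These densities concentrate at zero, which proves (c).

**(d)** Since $\gamma$ is bounded, $|\gamma(t)-c_0t^{2\nu}|\le Ct^{2\nu'}$ for all $t>0$. The term $c_0t^{2\nu}$ cancels in $N_\gamma-\rho_*(\nu)D_\gamma$. By dominated convergence, this difference equals

$$\big(c_1d(\nu')[\rho_*(\nu')-\rho_*(\nu)]+o(1)\big)r^{2\nu'}.$$

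Divide by $D_\gamma(r)\sim c_0d(\nu)r^{2\nu}$. $\blacksquare$

### 6.4 Proof of Theorem 4

Let $q(t)=1-e^{-t^2/2}$ be the SE variogram. For standard Gaussian traits and $0<\operatorname{Re}s<1$,

$$\hat q(s)=\frac{\Gamma(1-s)}{2^{s+1}s},\qquad d(s)=8^s\,\frac{\Gamma(T/2+s)}{\Gamma(T/2)}.$$

Neither function vanishes. The SE correlation [8, Result 7] is

$$\rho_{\rm SE}(r)=\frac{N_q(r)}{D_q(r)}=\frac{(1+2r^2)^{-T/2}-[(1+r^2)(1+3r^2)]^{-T/2}}{1-(1+4r^2)^{-T/2}}.$$

It tends to $1/2$ at zero and to $0$ at infinity.

#### 6.4.1 Monotonicity

The decrease of $\rho_{\rm SE}$ is noted in [8]. We first prove it for $T\ge2$. Put $a=T/2$ and $u=r^2$, and let

$$v=\log(1+4u),\qquad w=\log\frac{(1+u)(1+3u)}{1+2u}.$$

Then $0<w<v$ and $\rho_{\rm SE}=(1+2u)^{-a}(1-e^{-aw})/(1-e^{-av})$. With primes denoting derivatives in $u$,

$$\frac{(\log\rho_{\rm SE})'}{a}=-\frac2{1+2u}+\frac{w'}{e^{aw}-1}-\frac{v'}{e^{av}-1}.\tag{8}$$

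Convexity of $x^{-2}$ gives

$$(4w'/v')'=\frac3{(1+u)^2}+\frac3{(1+3u)^2}-\frac4{(1+2u)^2}>0.$$

Since $v(0)=w(0)=0$, it follows that $w'/w\ge v'/v>0$. The derivative of (8) with respect to $a$ is

$$a^{-2}\Big[\frac{v'}vH(av)-\frac{w'}wH(aw)\Big],\qquad H(x)=\frac{x^2}{4\sinh^2(x/2)}.$$

This is negative because $H$ decreases. It therefore suffices to show that (8) is negative at $a=1$. There

$$\rho_{\rm SE}=\frac14\cdot\frac{2+3u}{1+2u}\cdot\frac{1+4u}{1+4u+3u^2},$$

and both nonconstant factors have negative derivative.

Now fix $\nu\in(0,1)$ and put $c=\rho_T(\nu)\in(0,1/2)$. The function

$$k=N_q-cD_q=(\rho_{\rm SE}-c)D_q$$

is positive below some $r_0$ and negative above it. It satisfies $|k(r)|\le C\langle r\rangle^2$ and

$$\hat k(s)=\hat q(s)\,d(s)\,(\rho_T(s)-c),\qquad 0<\operatorname{Re}s<1.\tag{9}$$

Since $\hat k(\nu)=0$, we have

$$\hat k'(\nu)=2\int_0^\infty\log(r_0/r)\,k(r)\,r^{-2\nu-1}dr>0.$$

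Hence $\rho_T'(\nu)>0$. Together with continuity at $0$ and $1$, this proves (a).

#### 6.4.2 Excluding Complex Roots

**Lemma 1. [Minimum on Vertical Lines]** Let $T\ge2$ and $c>0$. Let $s=s_0+i\tau$ with $s_0>0$ and $\tau\ne0$. Then

$$|\rho_T(s)-c|>\rho_T(s_0)-c.$$

**Proof:** By (5),

$$|\rho_T(s)-c|\ge4^{-s_0}|K(s)|-|2^{-s}+c|.$$

For $T=2$, the formula $K(s)=(3^{s+1}-1)/2$ gives $|K(s)|\ge K(s_0)$, with equality only if $3^{i\tau}=1$. Also $|2^{-s}+c|\le2^{-s_0}+c$, with equality only if $2^{i\tau}=1$. The two equalities cannot both hold, because $\log3/\log2$ is irrational.

For $T\ge3$, we show that $|K(s)|>K(s_0)$. Put $b=T/2-1>0$. For $x\in[0,1]$, write $y=t+x(1-t)$ and define

$$P(x)=\int_0^1y^s\,t^{b}(1-t)^{b-1}dt,\quad Q(x)=\int_0^1y^s\,t^{b-1}(1-t)^{b}dt,\quad J(x)=\int_0^1y^s\,t^{b}(1-t)^{b}dt.$$

These functions are continuous on $[0,1]$ and smooth on $(0,1]$. We have $P(1)=Q(1)>0$, the beta integrals $P(0)$ and $J(0)$ are nonzero, and $K(s)=3^sJ(1/3)/J(0)$.

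We need three identities:

$$P'=\frac{b(P-Q)}{1-x},\qquad xQ'=sQ-P',\qquad (s+1+2b)(1-x)J=b(P-xQ).\tag{10}$$

For the first, write $(1-x)P'=\int_0^1\partial_t(y^s)\,[t(1-t)]^b\,dt$ and integrate by parts. The second follows from $x(1-t)=y-t$. For the third, integrate $\partial_t(y^{s+1})\,[t(1-t)]^b$ by parts and use

$$y(2t-1)=t-x(1-t)-2(1-x)t(1-t).$$

The first two identities give

$$\Big((1-x)^{2b}\big(|P|^2-x|Q|^2\big)\Big)'=-(1+2s_0+2b)(1-x)^{2b}|Q|^2.$$

Integrating from $x$ to $1$ shows that $|P|^2>x|Q|^2$ on $(0,1)$. So $R=Q/P$ is well defined there and $x|R|^2<1$. By (10),

$$xR'=(s+b)R-\frac b{1-x}(1-xR^2),\qquad R(1)=1.\tag{11}$$

Let $P_0$ and $R_0>0$ be the corresponding functions for the real exponent $s_0$. Where $R\ne0$, equation (11) gives

$$x|R|'=(s_0+b)|R|-\frac{b\cos(\arg R)}{1-x}\big(1-x|R|^2\big)\ge(s_0+b)|R|-\frac b{1-x}\big(1-x|R|^2\big).$$

The last expression increases with $|R|$, and $R_0$ satisfies the relation with equality. If $|R|-R_0$ were positive somewhere, it would therefore increase from that point up to $x=1$, where it vanishes. Hence $|R|\le R_0$ on $(0,1)$.

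It follows that

$$(\log|P|)'=\frac{b(1-\operatorname{Re}R)}{1-x}\ge\frac{b(1-R_0)}{1-x}=(\log P_0)'.$$

Equality throughout $(0,1/3)$ would force $R=R_0$ there, and (11) would then give $\tau=0$. Thus

$$|P(1/3)/P(0)|>P_0(1/3)/P_0(0).$$

Also $|1-xR|\ge1-xR_0>0$. The third identity in (10) yields

$$\frac{J(x)}{J(0)}=\frac{P(x)}{P(0)}\cdot\frac{1-xR(x)}{1-x}.$$

Taking $x=1/3$ gives $|K(s)|>K(s_0)$. $\blacksquare$

#### 6.4.3 Convergence Forces Regular Variation

We use the following case of [6, Theorem 2.1], applied to the measure $h(1/y)\,dy/y$.

**Fact 1. [Cancellation]** Let $\alpha>0$, and let $h\ge0$ satisfy $\int_0^\infty h(u)u^{-\alpha\pm\delta-1}du<\infty$ for some $\delta>0$. Suppose that $\int_0^\infty h(u)u^{-\alpha-i\tau-1}du\ne0$ for all real $\tau$. Let $n$ be a $\sigma$-finite measure on $(0,\infty)$ such that $\int h(t\lambda)\,n(d\lambda)=Ct^\alpha$ for all $t>0$, where $0<C<\infty$. Then $n$ is a multiple of $\lambda^{-\alpha-1}d\lambda$.

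Theorem 3 gives the sufficiency of regular variation, and its necessity when the limit is $0$ or $1/2$. Suppose, then, that $\rho(r)\to c=\rho_T(\nu)$ with $0<\nu<1$.

Let $\mu$ be any weak limit of $\mu_r$ along a sequence $r\to0$. Let $n=\mu/\psi$ on $(0,\infty)$, so that $\int\langle\lambda\rangle^2n(d\lambda)<\infty$. By (6), $\gamma(rt)/\gamma(r)$ converges along this sequence to

$$g(t)=\mu\{0\}\,t^2+\mu\{\infty\}+\int\psi(t\lambda)\,n(d\lambda).$$

By (1), (4) and dominated convergence, $N_g(t)=cD_g(t)$ for every $t>0$.

Let $\chi$ be the length of a standard Gaussian vector in $\mathbb R^{2T}$, so that $\mathbb E\psi(t\chi)=q(t)$. Replace $t$ by $t\chi$ and average. With $k$ as in Section 6.4.1, we obtain

$$0=2T\,d(1)\big(\tfrac12-c\big)\mu\{0\}\,t^2-c\,\mu\{\infty\}+\int k(t\lambda)\,n(d\lambda).$$

By dominated convergence, the integral is $o(1)$ as $t\to0$ and $o(t^2)$ as $t\to\infty$. Therefore $\mu\{0\}=\mu\{\infty\}=0$, the measure $n$ is nonzero, and the integral vanishes for all $t$.

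Since $\hat k(\nu)=0$, we may define

$$h(u)=u^{2\nu}\int_0^uk(v)v^{-2\nu-1}dv=-u^{2\nu}\int_u^\infty k(v)v^{-2\nu-1}dv.$$

The single sign change of $k$ shows that $h>0$, and the two formulas show that $h(u)\le C\langle u\rangle^2$. By Fubini's theorem,

$$\Big[t^{-2\nu}\!\int h(t\lambda)\,n(d\lambda)\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}t^{-2\nu-1}\!\int k(t\lambda)\,n(d\lambda)\,dt=0.$$

So $\int h(t\lambda)\,n(d\lambda)$ is a positive multiple of $t^{2\nu}$.

Integration by parts gives $\hat h(s)=\hat k(s)/(2(s-\nu))$. By (9) and Lemma 1, this is nonzero at $s=\nu+i\tau$ for $\tau\ne0$. Also $\hat h(\nu)>0$. Fact 1 shows that $n$ is a multiple of $\lambda^{-2\nu-1}d\lambda$. Since $g(1)=1$, we conclude that $g(t)=t^{2\nu}$.

Every subsequential limit is thus the same. By compactness, $\gamma(rt)/\gamma(r)\to t^{2\nu}$, which proves (b).

#### 6.4.4 Rates Below the Differentiability Threshold

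Put $c=\rho_T(\nu)$, $D=D_\gamma=\sigma^2/2$ and $Z=(\rho-c)D$. Both $D$ and $Z$ are bounded and continuous, and $D\asymp\gamma$ by (1).

Either (i) or (ii) implies $D(r)=\mathcal O(r^{2s})$ for all $s<\nu$. For (i), this follows from part (b). By the computation in (7), on $0<\operatorname{Re}s<\nu$ we have

$$\hat Z=(\rho_T-c)\hat D,\qquad |\hat D(s)|\le\frac{|d(s)|}{d(\operatorname{Re}s)}\,\hat D(\operatorname{Re}s).\tag{12}$$

By Stirling's formula, $d$ decays exponentially along vertical strips, while $\rho_T$ grows at most polynomially. So $\hat D$ and $\hat Z$ decay exponentially on each line $\operatorname{Re}s=s_0\in(0,\nu)$. Mellin inversion, $f(r)=\frac1{\pi i}\int\hat f(s)r^{2s}ds$, holds for $D$ and $Z$ on these lines.

We use a standard consequence of the two-constants theorem. Suppose that a function is analytic for $|\operatorname{Im}s|\ge1$ in an open vertical strip, and is bounded there on closed substrips. If it decays exponentially on one vertical line, then it decays exponentially on each closed substrip. To see this, apply the two-constants theorem to vertical translates of a fixed rectangle with one side on that line.

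*Assume (ii).* Then $\hat D$ extends to $0<\operatorname{Re}s<\nu'$ with only a simple pole at $\nu$, and is bounded on closed substrips away from that pole. It therefore decays exponentially. By (12), $\hat Z$ extends analytically to the whole strip and also decays exponentially. Shifting the inversion contour gives $Z(r)=\mathcal O(r^{2s})$ for every $s<\nu'$. Dividing by $D$ gives (i).

*Assume (i).* Then $\hat Z$ is analytic on $0<\operatorname{Re}s<\nu'$ and bounded on closed substrips, so it decays exponentially. The formula $\hat D=\hat Z/(\rho_T-c)$ continues $\hat D$ to this strip. By Lemma 1 and the positivity of $\rho_T'$, the only possible pole is a simple one at $\nu$.

On each closed substrip there are $C,\delta>0$ such that

$$|\hat D(s)|\le\frac{Ce^{-\delta|\operatorname{Im}s|}}{|\operatorname{Re}s-\nu|}.$$

To the right of $\nu$, this follows from Lemma 1. To the left, it follows from (12), since $\hat D(s_0)=\mathcal O(1/(\nu-s_0))$ for real $s_0\uparrow\nu$.

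To remove the denominator, take a small disk of fixed radius $\ell$ centered at $z=\nu+i\tau$, with $|\tau|\ge1$. On its boundary,

$$\big|1+(s-z)^2/\ell^2\big|=2|\operatorname{Re}s-\nu|/\ell.$$

Apply the maximum principle to $(1+(s-z)^2/\ell^2)\hat D(s)$. It gives $\hat D(s)=\mathcal O(e^{-\delta|\tau|})$ for $|s-z|\le\ell/2$.

We may now shift the inversion contour across $\operatorname{Re}s=\nu$. This yields $D(r)=C'r^{2\nu}+\mathcal O(r^{2s})$ for every $s<\nu'$. The constant $C'$ is positive, because $D\asymp\gamma$ and $\gamma$ has index $2\nu$. This proves (ii). $\blacksquare$

### 6.5 Proof of Theorem 5

**(a)** Let $\lambda_j=e^{j!}$ for $j\ge1$. Choose probabilities $p_j$ proportional to $j!\,\lambda_j^{-2\nu}$, and set

$$\gamma(t)=\sum_jp_j\,q(\lambda_jt).$$

The sum $\sum_jp_j\lambda_j^{2s}$ is finite exactly when $s<\nu$, so this kernel has order $\nu$.

Suppose that $\nu\le1$. As $j\to\infty$,

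$$\sum_{i<j}\frac{p_i\lambda_i^2}{p_j\lambda_j^2}\le\sum_{i<j}\frac{i!}{j!}\to0,\qquad\sum_{i>j}\frac{p_i}{p_j}\to0.$$

Hence $|\gamma(t/\lambda_j)/p_j-q(t)|\le o(1)(1+t^2)$, uniformly in $t$. By (4), $\rho(u/\lambda_j)\to\rho_{\rm SE}(u)$ for every $u>0$. These values cover $(0,1/2)$, and the set of limit points is closed.

If $1<\nu<2$, then $\lambda_j^{2\nu}\Pr(\Lambda>\lambda_j)\ge\lambda_j^{2\nu}p_j\Pr(\chi>1)\to\infty$. Theorem 2(b) rules out the rate $\mathcal O(r^{2\nu-2})$.

**(b)** It is enough to find $s=\nu+i\tau$ such that

$$0<\nu<1,\qquad\tau\ne0,\qquad\rho_*(s)=\rho_*(\nu).\tag{13}$$

Indeed, given such an $s$, use a log-periodic density as in [6] and set

$$\gamma(t)\propto\int_1^\infty q(\lambda t)\,[2+\cos(2\tau\log\lambda)]\,\lambda^{-2\nu-1}d\lambda=2\hat q(\nu)t^{2\nu}+\operatorname{Re}\big[\hat q(s)t^{2s}\big]+\mathcal O(t^2).$$

The error bound holds for all $t>0$, and $0<|\hat q(s)|\le\hat q(\nu)$. As $t\to0$, the ratio $\gamma(t)/t^{2\nu}$ is asymptotic to a positive, nonconstant, periodic function of $\log t$. So $\gamma$ is not regularly varying. However, (13) makes both leading terms cancel in $N_\gamma-\rho_*(\nu)D_\gamma$. Hence $\rho(r)=\rho_*(\nu)+\mathcal O(r^{2-2\nu})$.

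We now solve (13) for $T=1$. Here $1+2\beta$ has the law of $2+\cos\theta$ with $\theta$ uniform on the circle. Let $\tau=\operatorname{Im}s\to+\infty$ with $\operatorname{Re}s$ bounded. Stationary phase at $\theta=0,\pi$ and Stirling's formula give, uniformly,

$$\mathbb E(1+2\beta)^s=\frac{\sqrt3\,3^se^{-i\pi/4}+e^{i\pi/4}+o(1)}{\sqrt{2\pi\tau}},\qquad\frac1{\mathbb E\beta^s}\sim\sqrt{\pi\tau}\,e^{i\pi/4}.$$

Thus $K(s)=\sqrt{3/2}\;3^s+i/\sqrt2+o(1)$.

By Kronecker's theorem, for any angles $\phi_1,\phi_2$ there are $\tau_j\to\infty$ with $(3/4)^{i\tau_j}\to e^{i\phi_1}$ and $2^{-i\tau_j}\to e^{i\phi_2}$. Then $\rho_1(z+i\tau_j)$ converges locally uniformly to

$$L(z)=\sqrt{3/2}\;e^{i\phi_1}(3/4)^z+\frac i{\sqrt2}\,e^{2i\phi_2}4^{-z}-e^{i\phi_2}2^{-z}.$$

Consider $\Phi(z)=L(z)-\rho_1(\operatorname{Re}z)$, which is smooth near $z=0$. It vanishes at $z=0$ when $\phi_2=0$ and $\sqrt{3/2}\,e^{i\phi_1}=1-i/\sqrt2$. At that point,

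$$\partial_{\phi_1}\Phi=\tfrac1{\sqrt2}+i,\qquad\partial_{\phi_2}\Phi=-\sqrt2-i.$$

These are linearly independent over $\mathbb R$. By the implicit function theorem, for every small $\nu_0>0$ there are nearby angles for which $\Phi(\nu_0)=0$.

This zero is nondegenerate in $z$. At the base point,

$$L'(0)=\log\tfrac32-\tfrac i{\sqrt2}\log3,\qquad\rho_1'(0)=\log(2+\sqrt3).$$

The second value follows from $\mathbb E\log(2+\cos\theta)=\log\frac{2+\sqrt3}2$ and $\mathbb E\log\beta=-2\log2$. The real Jacobian of $z\mapsto\Phi(z)$ there is

$$|L'(0)|^2-\rho_1'(0)\operatorname{Re}L'(0)=\log^2\tfrac32+\tfrac12\log^23-\log\tfrac32\,\log(2+\sqrt3).$$

It is positive, since $\frac12\log^23>0.6$ and the subtracted product is below $0.41\cdot1.32<0.6$. By continuity, the Jacobian is still positive at the zero $\nu_0$ when $\nu_0$ is small.

Consequently $\Phi$ has winding number $1$ on the boundary of a small disk about $\nu_0$ contained in $0<\operatorname{Re}z<1$. For large $j$, the same holds for

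$$z\mapsto\rho_1(z+i\tau_j)-\rho_1(\operatorname{Re}z).$$

This continuous map therefore has a zero $z$ in the disk, and $s=z+i\tau_j$ solves (13).

Finally, fix such a $j$, let $T\ge2$, and take $\pi=\mathcal N(0,\operatorname{diag}(1,\delta,\dots,\delta))$. As $\delta\downarrow0$, dominated convergence shows that $\rho_*\to\rho_1$ locally uniformly on $\operatorname{Re}s>0$. For small $\delta>0$ the winding number is unchanged, so (13) has a solution for this $\pi$ as well. $\blacksquare$
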